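# THE CHROMATIC NUMBER OF THE ADJACENCY RELATIONSHIP IN THE FLOW POLYTOPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT - The extreme flows of a network with one source and one sink are to be coloured so that adjacent ones receive different colours. With $m$ arcs, the correspondence between neighbours and cycles shows that $2^m$ colours suffice. This bound is shown to be close to the truth: acyclic networks with unit capacities are constructed which need $2^{\Omega(m/\log^3 m)}$ colours, whereas the assignment polytope needs only $2^{\Theta(\sqrt m)}$. For uncapacitated networks with $n$ nodes and no parallel arcs, the largest number of colours needed is $n^{(1/2+o(1))\log_2 n}$ in general, and $n^{(1/4+o(1))\log_2 n}$ in the acyclic case.

## 1. Introduction.

Let $G=(N,A,b)$ be a network with $n$ nodes, $m$ arcs, capacity vector $b$, one source and one sink. Loops and parallel arcs are excluded, while opposite arcs are allowed. The flows of a prescribed value $v>0$ are the solutions of

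$$(1.1)\qquad Ex=e,\qquad 0\le x\le b,$$

where $E$ is the incidence matrix, and $e$ equals $v$ at the source, $-v$ at the sink and $0$ elsewhere. The vertices of (1.1) are the extreme flows. We denote by $\chi(G)$ the least number of colours with which they can be coloured so that adjacent ones get different colours.

This number arises when a cost is minimized by moving between adjacent extreme flows. It is the least number of values taken by a cost function, linear or not, which leaves no tie between neighbours. Moreover, the possible colour classes are exactly the sets of flows which can simultaneously be strict local minima.

Gallo and Sodini (1978) identified the neighbours of an extreme flow with a set of cycles of the network; see also Doignon and Saito (2023) for the acyclic uncapacitated case. Their criterion is exact, so only its quantitative consequences can be improved. It shows that an extreme flow has fewer than $2^m$ neighbours, whence $\chi(G)\le 2^m$. We ask how far this bound can be lowered.

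The known results concern complete networks. For the assignment polytope, Kane, Lovett and Rao (2019) proved, with representation theory for the lower bound, that $\chi=2^{\Theta(\sqrt m)}$. The constant was improved by Coregliano and Jeronimo (2022); see also Huang et al. (2022). To our knowledge, $2^{\Omega(\sqrt m)}$ is the best published lower bound for any flow polytope. Gopalan et al. (2017) bounded the number of paths of equal weight under labellings with no zero cycle. Their argument applies to colourings as well, and gives $\chi\ge n^{(1/4-o(1))\log_2 n}$ for the complete uncapacitated network, which has circuits.

Our main result, Theorem 3.2, gives acyclic networks with unit capacities for which $\chi\ge 2^{\Omega(m/\log^3m)}$. Hence the exponent in $2^m$ cannot be lowered by more than a factor $O(\log^3 m)$. Whether $2^{\Omega(m)}$ is attained is left open. Without capacities the bound can be lowered drastically, and Theorem 4.1 determines the leading term of the largest possible $\log\chi$, both with and without circuits.

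## 2. Basic definitions.

Logarithms are to the base 2. Paths are directed and repeat no node. Cycles repeat no node, but may use arcs in either direction. A circuit is a directed cycle, and a network without circuits is acyclic.

For a cycle $\gamma$, the vector $\mu(\gamma)$ is $1$ on its forward arcs, $-1$ on its reverse arcs and $0$ elsewhere. Given a flow $x$, let $\delta(\gamma)$ be the supremum of the $\theta$ for which $x+\theta\mu(\gamma)$ is feasible. An arc $a$ is floating if $0<x_a<b_a$. We use two results of [6].

(A) A flow $x$ is extreme if and only if its floating arcs contain no cycle. Its neighbours are then the flows $x+\delta(\gamma)\mu(\gamma)$, where $0<\delta(\gamma)<\infty$ and the arcs of $\gamma$ together with the floating arcs contain no cycle other than $\pm\gamma$.

(B) In an uncapacitated network the extreme flows correspond to the paths from source to sink. Two of them are adjacent if and only if their union contains just one cycle.

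The condition in (B) means that, as sequences of nodes,

$$(2.1)\qquad \gamma=\alpha\beta\omega,\qquad \gamma'=\alpha\beta'\omega,$$

where $\alpha,\omega$ are nonempty, $\beta\ne\beta'$, and $\beta,\beta'$ have no common node. Indeed, each excursion of $\gamma'$ away from $\gamma$ adds a new cycle to the union.

A set of vertices of a graph, or of extreme flows, is called stable if no two of its members are adjacent.

## 3. Capacitated networks.

All our lower bounds use the following theorem of Park and Pham [12]. Let $\mathcal F$ be an increasing family of subsets of a finite set, with $\mathcal F\neq\emptyset$ and $\emptyset\notin\mathcal F$. Let $p_c$ be the value of $p$ for which a random subset, containing each element independently with probability $p$, lies in $\mathcal F$ with probability $1/2$. A family $\mathcal C$ covers $\mathcal F$ if each member of $\mathcal F$ contains a member of $\mathcal C$.

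THEOREM 3.1 ([12]). *There is an absolute constant $K\ge1$ with the following property. If the minimal members of $\mathcal F$ have at most $\ell$ elements, $\ell\ge2$, then $\mathcal F$ has a cover $\mathcal C$ with $\sum_{S\in\mathcal C}(p_c/(K\log\ell))^{|S|}\le 1/2$.*

Let us write $\kappa(\ell)=2K\log \ell$.

COROLLARY 3.1. *A family of nonempty sets of size at most $\ell$, no two of which are disjoint, has a cover $\mathcal C$ with*

$$(3.1)\qquad \sum_{S\in\mathcal C}\kappa(\ell)^{-|S|}\le 1/2 .$$

PROOF: We may assume that the family is nonempty. The increasing family which it generates never contains both a set and its complement, so $p_c\ge1/2$. $\square$

By (3.1) each $S\in\mathcal C$ is nonempty, and we may assume that it is contained in a member of the family. We shall repeatedly restrict a stable set to the members containing such an $S$. Restrictions of a similar kind are used in [8], [10] and [11].

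The construction needs three intermediate results. The first one turns stable sets of an arbitrary graph into extreme flows.

LEMMA 3.1. *Let $\Gamma$ be a simple graph. There is an acyclic network with unit capacities and at most $5(|V(\Gamma)|+|E(\Gamma)|)$ arcs, and an extreme flow $x^I$ for each stable set $I$ of $\Gamma$, with the following property. If $I\triangle I'$ induces in $\Gamma$ a tree with at least one edge, then $x^I$ and $x^{I'}$ are adjacent.*

PROOF: Let $\Omega=V(\Gamma)\cup E(\Gamma)$. For a vertex $t$, let $\Omega_t$ consist of $t$ and the edges at $t$, and let $C_t$ be a cyclic permutation of $\Omega_t$, fixing the rest of $\Omega$.

Besides source and sink, the network has two nodes $p^-,p^+$ for each $p\in\Omega$. There are arcs from the source to $p^-$, from $p^-$ to $p^+$, and from $p^+$ to the sink. For each $t$ and each $p\in\Omega_t$ there is also the arc from $p^-$ to $C_t(p)^+$. This gives at most $5|\Omega|$ arcs. We take unit capacities and $v=|\Omega|$.

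If $I$ is stable, the sets $\Omega_t$, $t\in I$, are disjoint. Put $\pi_I=\prod_{t\in I}C_t$, and let $x^I$ send one unit through $p^-$ and $\pi_I(p)^+$ for each $p$. This flow has no floating arc, so it is extreme. The arcs on which $x^I$ and $x^{I'}$ differ form disjoint cycles, one for each nontrivial cycle of $\pi_I^{-1}\pi_{I'}$. By (A), it suffices to show that there is exactly one.

For $t\in I\cap I'$, the set $\Omega_t$ is disjoint from all other $\Omega_{t'}$ with $t'\in I\cup I'$. Hence

$$\pi_I^{-1}\pi_{I'}=\prod_{t\in I\setminus I'}C_t^{-1}\prod_{t\in I'\setminus I}C_t .$$

Write each factor as a product of $|\Omega_t|-1$ transpositions which, regarded as edges, connect $\Omega_t$. Let $j=|I\triangle I'|$ and $Q=\sum_{t\in I\triangle I'}|\Omega_t|$. Since $I\triangle I'$ induces a tree, the union of these sets $\Omega_t$ has $Q-(j-1)$ points, and the $Q-j$ transpositions connect it. They therefore form a tree. The product of the transpositions of a tree, in any order, is a single cycle, because each factor merges two cycles (Dénes [3]). $\square$

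We now define $\Gamma$. For every sufficiently large even $k$ there is a simple cubic graph $H$ on $k$ vertices in which at least $|B|/6$ edges leave each set $B$ of at most $k/2$ vertices (Bollobás [1]). Orient its edges arbitrarily; the orientation is ignored when we speak of connectivity. Introduce variables $X_u,Y_u$ for each vertex $u$ and $Z_f$ for each edge $f$, all with values in $\{1,\dots,q\}$. A *word* is an assignment of values to these $7k/2$ variables.

We form an auxiliary graph, whose vertices are called *sites* and whose edges are called *links*. Each site holds one or two variables. Each link has a *key*, which is a variable held by both its ends.

- For each vertex $u$ there are a site $\sigma_u$ holding $X_u$, and a site $\sigma'_u$ holding $X_u,Y_u$. There are a link $\sigma_u\sigma_u'$ and a loop at $\sigma'_u$, both with key $X_u$.
- For each edge $f=(u,u')$ there is a chain of five links through $\sigma_u,f_1,f_2,f_3,f_4,\sigma_{u'}$. The new sites $f_1$ and $f_2$ both hold $X_u,Z_f$; the site $f_3$ holds $X_u$; and $f_4$ holds $X_u,X_{u'}$. The last link has key $X_{u'}$, and the other four have key $X_u$.

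The vertices of $\Gamma$ are the pairs $(\sigma,z)$, where $z$ assigns values to the variables held by the site $\sigma$. We join $(\sigma,z)$ to $(\sigma',z')$ if $\sigma\sigma'$ is a link, possibly a loop, and $z,z'$ *differ on its key and agree on any other common variable*.

There are $8k$ sites, each giving at most $q^2$ vertices, and fewer than $10k$ links, each giving at most $q^3$ edges. The network $G$ obtained from Lemma 3.1 thus has at most $90kq^3$ arcs.

For a word $w$, let $I(w)$ be the set of all pairs $(\sigma,w|_\sigma)$. This set is stable, since its members agree on all keys. Let $x(w)=x^{I(w)}$.

A *state* is a triple $(U,T,r)$, where $U\subseteq V(H)$, $T$ is the edge set of a spanning tree of the induced subgraph $H[U]$, and $r\in U$. With it we associate the set of variables

$$D(U,T,r)=\{X_u:u\in U\}\cup\{Y_u:u\in U,\ u\ne r\}\cup\{Z_f: f\in E(H[U])\setminus T\}.$$

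LEMMA 3.2. *If two words $w,w'$ differ exactly on the variables of $D=D(U,T,r)$, then $x(w)$ and $x(w')$ are adjacent.*

PROOF: Call a site alive if it holds a variable of $D$. Call a link active if its key is in $D$ and no other common variable of its ends is in $D$. The ends of an active link are alive.

For $u\in U$ the sites $\sigma_u,\sigma_u'$ are alive and the link between them is active. For $u\notin U$ neither site is alive. The only active loop is the one at $\sigma'_r$. For an edge $f=(u,u')$ we have:

| case | alive among $f_1,\dots,f_4$ | active links of the chain |
|---|---|---|
| $f\in T$ | all | all |
| $u,u'\in U$, $f\notin T$ | all | all but $f_1f_2$ |
| $u\in U$, $u'\notin U$ | all | all but the last |
| $u\notin U$, $u'\in U$ | $f_4$ | the last |
| $u,u'\notin U$ | none | none |

So the alive sites and the active links other than the loop form a tree $\Theta$, namely a subdivision of $T$ with some pendant chains.

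The set $I(w)\triangle I(w')$ consists of $(\sigma,w|_\sigma)$ and $(\sigma,w'|_\sigma)$ for each alive $\sigma$. Moreover, $(\sigma,w|_\sigma)$ is joined to $(\sigma',w'|_{\sigma'})$ exactly when $\sigma\sigma'$ is an active link. The links of $\Theta$ therefore give the bipartite double cover of $\Theta$. This consists of two disjoint copies of $\Theta$, and the two vertices belonging to one site lie in different copies. The active loop adds one edge between the copies. The result is a tree, and Lemma 3.1 applies. $\square$

The next lemma rests on the fact that a state can be repaired, after some of its variables have been fixed, merely by fixing further variables.

LEMMA 3.3. *Let $h=\lfloor k/20\rfloor$, $\ell\ge 7k/2$ and $q\ge2\kappa(\ell)$. For any stable set $\mathcal I$ of extreme flows of $G$, a uniformly random word $w$ satisfies $x(w)\in\mathcal I$ with probability at most $2^{-h}$.*

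PROOF: If $R\subseteq V(H)$ and $|R|\le h$, then $H-R$ has a component with more than $k/2$ vertices. Otherwise, counting the edges which leave the components, we would get $(k-|R|)/6\le3|R|$, that is $|R|\ge k/19$. Let $U(R)$ be the vertex set of this component.

We prove the following statement by induction on $j=0,\dots,h$.

(∗) *Let $|R|\le h-j$, and let $D=D(U(R),T,r)$ for some state. Given any values of the variables outside $D$, the conditional probability that $x(w)\in\mathcal I$ is at most $2^{-j}$.*

This is trivial for $j=0$. Let $j\ge1$. Regard the assignments to $D$ for which $x(w)\in\mathcal I$ as sets of pairs (variable, value). By Lemma 3.2 no two of them are disjoint, so they have a cover $\mathcal C$ satisfying (3.1).

Let $S\in\mathcal C$ and $s=|S|\geq 1$. The word $w$ extends $S$ with probability $q^{-s}$. We claim that, given also this event, $x(w)\in\mathcal I$ has probability at most $2^{s-j}$.

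We may assume $s<j$. Form $R'$ by adding to $R$ one vertex for each variable of $S$: the vertex $u$ for $X_u$ or $Y_u$, and an end of $f$ for $Z_f$. Then $|R'|\le h-(j-s)$, and $U'=U(R')$ is contained in $U(R)$. Extend the forest $T\cap E(H[U'])$ to a spanning tree $T'$ of $H[U']$. Let $r'=r$ if $r\in U'$, and choose $r'\in U'$ arbitrarily otherwise.

The set $D'=D(U',T',r')$ is contained in $D$ and contains no variable of $S$. Applying (∗) with $j-s$, and averaging over the values on $D\setminus D'$ which extend $S$, we obtain the claim.

The probability in (∗) is therefore at most

$$\sum_{S\in\mathcal C}q^{-|S|}2^{|S|-j}\le 2^{-j}\sum_{S\in\mathcal C}\kappa(\ell)^{-|S|}\le2^{-j}.$$

The lemma follows from (∗) with $j=h$ and $R=\emptyset$, by averaging. $\square$

We can now state the main result.

THEOREM 3.2. *If (1.1) has dimension $d$, then $\chi(G)\le2^d\le 2^m$. There is a constant $c>0$ such that, for every sufficiently large $m$, some acyclic network with unit capacities, integer flow value and at most $m$ arcs has*

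$$\chi(G)\ge 2^{\,cm/\log^3m}.$$

PROOF: By (A), the neighbours of an extreme flow correspond to cycles. No two of these cycles are opposite, since the flow is extreme. Their vectors $\mu(\gamma)$ are thus distinct and nonzero modulo 2. They have rank at most $d$ over the rationals, hence also modulo 2. So there are at most $2^d-1$ neighbours, and greedy colouring gives the upper bound.

For the lower bound, take $\ell=m$, $q=\lceil2\kappa(m)\rceil$, and the largest even $k$ with $90kq^3\le m$. Then $k=\Theta(m/\log^3m)$. Each colour class is stable, so Lemma 3.3 gives $\chi(G)\ge2^{\lfloor k/20\rfloor}$. $\square$

COROLLARY 3.2. *For large $d$, the largest chromatic number of a flow polytope of dimension at most $d$ lies between $2^{cd/\log^3d}$ and $2^d$.*

## 4. Uncapacitated networks.

In this section $n$ is large, $\Lambda=\log n$ and $\kappa=\kappa(n)$. Extreme flows are identified with paths. For the lower bounds we consider two cases.

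(a) $G$ has all possible arcs on $n$ nodes. Let $M=\lfloor(n-2)/2\rfloor$, let $h$ be the largest integer with $2^{h+1}\kappa\le M$, and put $p_j=2^j/M$.

(b) Let $h=\lfloor\Lambda/2\rfloor$, $q=\lfloor (n-2)/2^h\rfloor$ and $p_j=1/q$. The network $G$ consists of the source, $2^h-1$ layers of $q$ nodes, and the sink, with all arcs from each of these groups to the next.

In both cases $2\kappa p_j\le1$ and $p_{j-1}\ge p_j/2$ for $1\le j\le h$. Let $\mathcal P$ be the set of paths from source to sink with exactly $2^h-1$ interior nodes. The next proof follows the halving scheme of [8, Lemma 14], with Corollary 3.1 replacing the pigeonhole principle.

LEMMA 4.1. *Put $\varepsilon_j=\prod_{i=1}^j(2\kappa p_i)$. In both cases, a stable set $\mathcal I$ contains at most a fraction $\varepsilon_h$ of $\mathcal P$.*

PROOF: Choose $\gamma\in\mathcal P$ uniformly. A $j$-window is a set of $2^j-1$ consecutive interior positions. We show by induction on $j$ that, given the nodes of $\gamma$ at all positions outside a $j$-window, the event $\gamma\in\mathcal I$ has probability at most $\varepsilon_j$. The case $j=0$ is trivial, and the case $j=h$ is the lemma.

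Let $j\ge1$, and consider the node sets which fill the window in those completions that belong to $\mathcal I$. By (2.1) no two are disjoint, so they have a cover $\mathcal C$ satisfying (3.1).

Let $S\in\mathcal C$ and $s=|S|$. The window contains $S$ with probability at most $p_j^s$. This is clear in case (b). In case (a) the window is filled without repetition from at least $M$ available nodes.

Put $r=\lceil\log(s+1)\rceil$. Then $1\le r\le\min(s,j)$ and $r(r-1)/2\le2^{r-1}\le s$. Given the positions of the nodes of $S$, the rest of the window falls into $s+1$ possibly empty runs. One of them has length at least $2^j/(s+1)-1$, and so contains a $(j-r)$-window. By induction and averaging, the conditional probability of $\gamma\in\mathcal I$ is at most

$$\varepsilon_{j-r}\le\varepsilon_j(2\kappa p_j)^{-r}2^{r(r-1)/2}\le\varepsilon_j(2\kappa p_j)^{-s}2^s=\varepsilon_j(\kappa p_j)^{-s}.$$

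Multiplying by $p_j^s$ and summing over $\mathcal C$ completes the induction. $\square$

Let now $G$ be any uncapacitated network with at most $n$ nodes. We treat two cases in parallel. For a path $\gamma$ from any node $u$ to any other node $u'$, we define a node set $N(u,u')$ and a width $W(\gamma)$ as follows.

- In the *general case*, $N(u,u')=N$ and $W(\gamma)=n$.
- In the *acyclic case*, fix a topological order. Then $N(u,u')$ is the set of nodes strictly between $u$ and $u'$, and $W(\gamma)$ is the difference of the positions of $u'$ and $u$.

In both cases $N(u,u')$ contains the interior nodes of $\gamma$, has at most $W(\gamma)$ elements, and can only shrink on passing to a subpath.

Fix a further linear order $\prec$ of $N$. If $z$ has rank $\rho$ in $N(u,u')$ under $\prec$, the *name* of $z$ for $(u,u')$ is the following string: the number of binary digits of $\rho$, written with $F=\lceil\log(\Lambda+2)\rceil$ bits, and then these digits. Its length is at most $\log\rho+F+1$. For fixed $(u,u')$, no name is a prefix of another, and no name starts with $F$ zeros.

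We define recursively a number $\tau(\gamma)$, and an infinite binary sequence $c(\gamma)$ which vanishes after position $\tau(\gamma)$. For a single arc, both are zero. Otherwise, each interior node $z$ splits $\gamma$ into two paths $\gamma^-,\gamma^+$, and we put

$$(4.1)\qquad \tau(\gamma)=\min_z\big(|\text{name of }z|+\max\{\tau(\gamma^-),\tau(\gamma^+)\}\big).$$

For the $\prec$-first minimizing $z$, let $c(\gamma)$ be the name of $z$ followed by the sum modulo 2 of $c(\gamma^-)$ and $c(\gamma^+)$. The two parts thus share the same bits, as in the recursive labelling of [10].

LEMMA 4.2. *If $\gamma,\gamma'$ have the form (2.1), then $c(\gamma)\ne c(\gamma')$.*

PROOF: Take a counterexample of least total length. If one path were a single arc, so would be the other, and they would coincide. So both sequences start with a name, and both paths are split at the same node $z$. This node lies in $\alpha$ or in $\omega$, say in $\alpha$. The two initial parts coincide, and their sequences cancel. The final parts then form a shorter counterexample. $\square$

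Call $\prec$ *good* for $\gamma$ if the following holds for every subpath $\gamma'$, say from $u$ to $u'$, and every nonempty run $B$ of consecutive interior nodes of $\gamma'$: some node of $B$ has rank at most $6\Lambda W(\gamma')/|B|$ in $N(u,u')$.

LEMMA 4.3. *There is a list of at most $n^2$ orders which contains a good one for every path.*

PROOF: For a uniformly random order, a given pair $(\gamma',B)$ violates the condition with probability at most $(1-|B|/W(\gamma'))^{5\Lambda W(\gamma')/|B|}\le n^{-5}$. A path has at most $n^4$ such pairs. Hence, for any set of paths, some order is good for at least half of them. There are at most $n^n$ paths, so $\lfloor n\Lambda\rfloor+1\le n^2$ orders suffice. $\square$

LEMMA 4.4. *If $\prec$ is good for $\gamma$, then $\tau(\gamma)\le\Lambda^2/2+O(\Lambda^{3/2})$ in the general case, and $\tau(\gamma)\le\Lambda^2/4+O(\Lambda^{3/2})$ in the acyclic case.*

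PROOF: Let $\Delta=\lceil\sqrt\Lambda\rceil$ and $J=\lceil\Lambda/\Delta\rceil$. Say that a subpath has level $j$ if it has at most $2^{j\Delta}$ arcs. Then $\gamma$ has level $J$, and the subpaths of level $0$ are single arcs.

Let $\gamma'$ have level $j\ge1$, and put $g=\lceil2^{(j-1)\Delta}/2\rceil$. Divide its interior nodes into consecutive runs of $g$ nodes, leaving fewer than $g$ at the end. Cut $\gamma'$ at the $\prec$-first node of each run. Every piece has at most $2g-1$ arcs, and so has level $j-1$. The number $P$ of pieces is at most $2^{\Delta+2}$.

Since $\prec$ is good, each cut node has rank at most $12\Lambda W(\gamma')2^{-(j-1)\Delta}$ for $\gamma'$, and hence for every subpath of $\gamma'$ in which it is interior. For large $n$ we have $\log(12\Lambda)+F+1\le\Delta$. All the corresponding names therefore have length at most

$$\lambda_j(\gamma')=\max\{0,\ \log W(\gamma')-j\Delta+2\Delta\}.$$

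We use a theorem of Gilbert and Moore [7]. For positive weights $y_1,\dots,y_P$ of sum 1, there is a full binary tree with leaves $1,\dots,P$ from left to right, in which leaf $i$ has depth $d_i\le\log(1/y_i)+2$. Let $\eta_1,\dots,\eta_P$ be the pieces, and take

$$y_i=\frac1{2P}+\frac{W(\eta_i)}{2\sum_l W(\eta_l)}.$$

Then $d_i\le\Delta+5$. In the acyclic case the widths of the pieces add up to $W(\gamma')$, so also $d_i\le\log(W(\gamma')/W(\eta_i))+5$. Splitting $\gamma'$ according to the tree and using (4.1), we obtain

$$\tau(\gamma')\le\max_i\big(d_i\lambda_j(\gamma')+\tau(\eta_i)\big).$$

Starting from $\gamma_J=\gamma$ and passing each time to a maximizing piece, we get subpaths $\gamma_J,\dots,\gamma_0$ with

$$\tau(\gamma)\le\sum_{j=1}^J(t_j+5)\lambda_j,\qquad \lambda_j=\lambda_j(\gamma_j).$$

Here $t_j=\Delta$ in the general case, and $t_j=\min\{\Delta,\log(W(\gamma_j)/W(\gamma_{j-1}))\}$ in the acyclic case. The terms $5\lambda_j$ contribute $O(J\Lambda)=O(\Lambda^{3/2})$.

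In the general case,

$$\sum_j t_j\lambda_j=\sum_j\Delta\max\{0,\Lambda+2\Delta-j\Delta\}\le(\Lambda+2\Delta)^2/2 .$$

In the acyclic case, let $\theta=\sum_jt_j$. We have $\log W(\gamma_j)\le\Lambda-\sum_{i>j}t_i$ and $j\Delta\ge\sum_{i\le j}t_i$. Thus $\lambda_j\le\max\{0,\Lambda+2\Delta-\theta\}$ for all $j$, and

$$\sum_jt_j\lambda_j\le\theta\max\{0,\Lambda+2\Delta-\theta\}\le(\Lambda+2\Delta)^2/4 .\qquad\square$$

THEOREM 4.1. *The maximum of $\log\chi(G)$ over the uncapacitated networks with at most $n$ nodes and no parallel arcs is*

$$\tfrac12\log^2n+O(\log^{3/2}n).$$

*The maximum over the acyclic ones is*

$$\tfrac14\log^2n+O(\log^{3/2}n).$$

PROOF: Colour each path from source to sink by the first order in the list of Lemma 4.3 which is good for it, together with its sequence $c(\gamma)$ for that order. By Lemma 4.2, adjacent paths get different colours. Lemma 4.4 then gives the upper bounds.

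By Lemma 4.1, the networks (a) and (b) have $\chi\ge1/\varepsilon_h$. In case (a) we have $2\kappa p_i\le2^{i-h}$, so $\log(1/\varepsilon_h)\ge h(h-1)/2$, where $h=\Lambda-O(\log\Lambda)$. In case (b) the network is acyclic, and $\log(1/\varepsilon_h)=h\log(q/(2\kappa))=\Lambda^2/4-O(\Lambda\log\Lambda)$. $\square$

Call an extreme flow a strict local minimum of a cost if it is strictly cheaper than all its neighbours.

COROLLARY 4.1. *On every acyclic uncapacitated network with at most $n$ nodes and no parallel arcs, some concave cost makes a fraction at least $n^{-(1/4+o(1))\log n}$ of the extreme flows strict local minima. On the network (b), this fraction is at most $n^{-(1/4-o(1))\log n}$ for every cost.*

PROOF: Let $\mathcal I$ be a largest class in an optimal colouring. The affine function $L_\gamma(x)=\sum_{a\notin\gamma}x_a+\sum_{a\in\gamma}(v-x_a)$ vanishes at the path flow $\gamma$, and is at least $v$ at all other path flows. So the concave cost $\min\{v,\min_{\gamma\in\mathcal I}L_\gamma(x)\}$ has a strict local minimum at each member of $\mathcal I$.

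Conversely, strict local minima form a stable set. In case (b) the set $\mathcal P$ contains all extreme flows, and Lemma 4.1 applies. $\square$

## 5. Numerical example.

Let us apply Lemma 3.1 to the graph $\Gamma$ with vertices $1,2,3,4$ and edges $5=\{1,2\}$, $6=\{2,3\}$, $7=\{3,4\}$, $8=\{4,1\}$. We take

$$C_1=(1\;8\;5),\quad C_2=(2\;5\;6),\quad C_3=(3\;6\;7),\quad C_4=(4\;7\;8).$$

The network has 18 nodes and 36 arcs, and $v=8$. Consider the stable sets $I=\{1,3\}$, $I'=\{2\}$ and $I''=\{2,4\}$. Composing from right to left, we find

$$\pi_I^{-1}\pi_{I'}=(1\;5\;3\;7\;6\;2\;8),\qquad \pi_I^{-1}\pi_{I''}=(1\;5\;3\;7)(2\;8\;4\;6).$$

The set $I\triangle I'$ induces a tree. The flows $x^I$ and $x^{I'}$ differ on one cycle of 14 arcs, and are adjacent. The set $I\triangle I''$ induces the whole of $\Gamma$. The flows $x^I$ and $x^{I''}$ differ on two cycles of 8 arcs, and are not adjacent.

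Connectedness of the symmetric difference is therefore not enough. This is the reason for the variables $Z_f$ of Section 3, which switch off the edges of $H[U]$ outside the spanning tree.
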